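# Strategic Servers Who See the Load: Markov Equilibria of the M/M/N Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium models of large service systems usually let each server choose one service rate and keep it. We study the M/M/N queue in which servers who value idleness see the number of jobs present and may change their rates at any time. Rates are bounded, the marginal cost of effort is convex and vanishes at zero, and we consider stable symmetric Markov equilibria for the long-run average criterion.

Under Random routing with λ/N → a, we find an explicit threshold a\*: large systems have an equilibrium if a < a\* and none if a > a\*. Below the threshold, all equilibria have the same limit. The system settles at the faster of the two operating points suggested by the constant-rate theory. Servers slow down as the load rises, and above a critical occupancy their total rate only matches the arrival rate. Under every anonymous idle-time-order-based routing policy, the mean wait of a delayed customer stays bounded away from zero as the system grows. These policies are equivalent when rates are constant, but not here. Among them, Random needs the fewest servers, to first order, to make delays rare. Shortest Idle Server First has no equilibrium in large systems at any staffing level linear in λ.

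## 1. Introduction.

How fast people work depends on the load in front of them [6]. Queueing theory has treated this fact in two ways. One line of work postulates a load-dependent service rate and computes its consequences [7]. The other derives the service rate from the servers' incentives. For many-server systems, the second line began with Gopalakrishnan, Doroudi, Ward and Wierman [9], whose servers weigh idle time against effort.

In [9], each server commits to a rate that does not depend on the state of the system. Three conclusions follow for routing policies that use only the order in which servers became idle. Equilibria require a staffing surplus of order λ. Large systems that have an equilibrium generically have two. And all such policies are equivalent, which the authors call *policy-space collapse*.

A server who can see a wallboard or a waiting room has no reason to make that commitment. Finishing a job earns her a rest when many colleagues are idle, and earns her another job when there is a queue. *We ask which load-dependent service rate arises in equilibrium when servers can respond to this difference, and what it implies for staffing and routing.*

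### 1.1. Contributions of this paper.

All results concern stable symmetric Markov equilibria under the assumptions of Section 2.

*Equilibrium behavior (Section 3).* For every N ≥ 2, the equilibrium rate is constant while there is a queue, and we bound the excess of total capacity over λ by a function of λ/N alone (Theorem 1). For Random routing and λ/N → a ≠ a\*, we decide whether equilibria exist (Theorem 2). We then find the limit of every sequence of equilibria, including the service rate as a function of the load (Theorem 3). These are exact equilibria of the N-player game, and no lower bound on the rates is imposed to obtain stability.

*Staffing (Section 4).* With linear staffing and waiting costs, λ/a\* + o(λ) servers are asymptotically optimal under Random routing, whichever equilibrium is played (Theorem 4).

*Routing (Section 5).* Policy-space collapse fails. With effort cost μ², Shortest Idle Server First needs more than λ²/2 servers to have an equilibrium, whereas Random needs about 3.33λ (Theorem 5). No anonymous idle-time-order-based policy achieves a vanishing delay probability with asymptotically fewer servers than Random (Theorem 6).

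### 1.2. Related work.

The model of [9] has been extended to payment and service quality [16], finite buffers [17], action sets without a stability constraint [1], and heterogeneous servers with rate-based routing [4]. Each server in these papers chooses a single rate. We use the product form of [9] in the proof of Theorem 6.

State-dependent rates chosen by one controller are classical [8]. The closest dynamic games that we know of are those of Bayraktar, Budhiraja and Cohen [2] and of Rosokha and Wei [14]. The first constructs asymptotic Nash equilibria for many servers with separate, weakly interacting queues. The second studies cooperation between two servers who share a queue. Neither treats a pooled many-server queue.

Several of our ideas have antecedents. The dilution of incentives behind Theorem 1 is free riding in teams [11], which has been observed in experiments on shared queues [15]. A saddle and a source appear together in Krugman's model of history and expectations [12]. Selection among mean field solutions by an N-player game occurs in the two-state model of [5]. Hassin [10] showed that a last-in-first-out order changes the incentives of customers; Theorem 5 concerns that order among idle servers.

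## 2. A model for servers who see the load.

Jobs arrive as a Poisson process of rate λ and are served in order of arrival by N ≥ 2 servers. Service requirements are exponential with mean one. Let X(t) be the number of jobs present. At each instant, a busy server chooses a rate in $[0,\bar\mu]$, and an idle server has rate 0.

As in [9], a server's utility is her long-run fraction of idle time minus her long-run average effort cost. Equivalently, she minimizes the long-run average of

$$\mathbf 1\{\text{busy}\}\,\bigl(1+c(\text{rate})\bigr).$$

Effort is charged here only while it is exerted, whereas [9] charges for the chosen rate at all times. Our constants therefore differ from theirs.

We assume that c is $C^1$ on $[0,\infty)$ and $C^3$ on $(0,\infty)$, with

$$c(0)=c'(0)=0,\qquad c''>0 \ \text{ and }\ c'''\ge 0\ \text{ on }(0,\infty).$$

This covers $c(\mu)=c_E\mu^p$ for p ≥ 2. The cost per job, $(1+c(\mu))/\mu$, is smallest at the root $\mu^\circ$ of $\mu c'(\mu)=1+c(\mu)$. We assume $\mu^\circ\le\bar\mu<\infty$ and put $z^\circ=c'(\mu^\circ)$. Define

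$$H(z)=\max_{0\le u\le\bar\mu}\{uz-c(u)\},$$

and let φ(z) be the maximizer. On $[0,\infty)$, the function $\varphi=\min\{\bar\mu,(c')^{-1}\}$ is concave and H is strictly increasing. Also $H'=\varphi$ and $H(z^\circ)=1$.

An *anonymous idle-time-order-based policy* ranks the idle servers by when they became idle. It assigns an arriving job to one of them, with probabilities that depend only on rank and on the number of idle servers. Examples are Random, Longest Idle Server First (LISF) and Shortest Idle Server First (SISF). All policies in this paper are of this kind.

A *profile* $(\mu_n)_{n\ge1}$ tells every busy server to work at rate $\mu_n$ when X = n. It is *stable* if every $\mu_n>0$ and X is positive recurrent. We then write π for the stationary law of X and put $b_n=\min(n,N)/N$. Each server's average cost is

$$g=\sum_{n\ge1}\pi_nb_n\bigl(1+c(\mu_n)\bigr).$$

**Definition 1.** An *equilibrium* is a stable profile from which no single server can lower her expected long-run average cost by any nonanticipating choice of rates.

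## 3. The M/M/N queue with servers who see the load.

### 3.1. Equilibrium behavior in a finite system.

Tag one server. Her state consists of X, whether she is busy, and her rank if she is idle. Let h be her relative value function: the expected integral of her cost minus g until a fixed reference state is reached. Let $z_n$ be the drop in h when she completes a job at X = n.

**Lemma 1.** *In every equilibrium, g ≤ 1, and $z_n>0$ and $\mu_n=\varphi(z_n)$ for all n.*

**Theorem 1.** *In every equilibrium, $(\mu_n,z_n)$ takes one value $(\mu_\infty,z_\infty)$ for all n > N, and*

$$0<N\mu_\infty-\lambda=\frac{1+c(\mu_\infty)-g}{z_\infty}\le\frac{1+c(\bar\mu)}{c'(\lambda/N)}.\tag{1}$$

*The wait of a delayed customer is exponential with rate $N\mu_\infty-\lambda$.*

With a fixed rate μ > a = λ/N, a delayed customer waits $1/(N(\mu-a))$ on average. In equilibrium this economy of scale is lost.

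### 3.2. The many-server limit under Random routing.

Let λ/N → a > 0, and define

$$A(\mu)=\mu\left(1-\frac{\mu c'(\mu)}{1+c(\mu)}\right),\qquad a^*=\max_{\mu>0}A(\mu).\tag{2}$$

To interpret A, suppose that rates are constant and that one server uses u while the others use μ > a. By Theorem 1 of [9], her cost tends to $a(1+c(u))/(a+u(1-a/\mu))$. The symmetric first order condition for this cost is A(μ) = a.

For state-dependent rates, let x stand for X/N and z for the value of a completion. Put

$$s(x,z)=\frac{x\varphi(z)}{a},\qquad R(x,z)=H(z)-1+\frac{az}{1-x}.$$

If each server ignored her own effect on X, then (x, z) would follow the mean field equations

$$\dot x=a\bigl(1-s(x,z)\bigr),\qquad \dot z=R(x,z),\qquad 0<x<1.\tag{3}$$

**Lemma 2.** *If $a>a^*$, then (3) has no rest point. If $a<a^*$, the following hold.*

*(a) The equation A(μ) = a has exactly two roots, $a<\mu_S<\mu_F<\mu^\circ$. The rest points of (3) are the saddle $(x_F,z_F)=(a/\mu_F,c'(\mu_F))$ and the source $(x_S,z_S)=(a/\mu_S,c'(\mu_S))$.*

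*(b) On the curve s = 1, we have R < 0 for $x\in(x_F,x_S)$ and R > 0 for $x\notin[x_F,x_S]$.*

*(c) There are $x_C\in[x_S,1)$ and a continuous, strictly decreasing function $\zeta<z^\circ$ on $(0,x_C]$ whose graph over $(0,x_C)$ lies in the stable manifold of the saddle. On this graph, s < 1 for $x<x_F$, s > 1 for $x_F<x<x_C$, and s = 1 at $x_F$ and $x_C$.*

Our main results are the next two theorems.

**Theorem 2.** *Consider Random routing with N → ∞ and λ/N → a > 0.*

*(i) If $a>a^*$, there is no equilibrium for all large N.*

*(ii) If $a<a^*$, there is an equilibrium for all large N.*

**Theorem 3.** *Consider any sequence of equilibria under Random routing with N → ∞ and $\lambda/N\to a\in(0,a^*)$.*

*(i) Uniformly on compact subsets of $(0,1)\cup(1,\infty)$,*

$$\mu_{\lceil xN\rceil}\to m(x):=\begin{cases}\varphi(\zeta(x)),&0<x<x_C,\\ a/x,&x_C\le x\le1,\\ a,&x>1.\end{cases}$$

*(ii) For each ε > 0, the stationary probability that $|X/N-x_F|>\varepsilon$ is exponentially small in N. Moreover, $g\to g_F:=1-H(z_F)$.*

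*(iii) The delay probability and the excess capacity during queueing satisfy*

$$\frac1N\log P(X\ge N)\to-\int_{x_F}^{x_C}\log\frac{x\,m(x)}{a}\,dx<0,\qquad N\mu_\infty-\lambda\to\frac{1+c(a)-g_F}{c'(a)}.$$

The curve m is continuous and strictly decreasing on (0, 1]. Up to $x_C$ it agrees with the mean field equations. Beyond $x_C$ it does not solve them: the busy servers together work at the arrival rate, although a positive fraction of the staff is still idle.

Part (ii) is a selection result. The constant-rate first order condition has a fast root and a slow root, and only the fast one is a limit of equilibria here.

### 3.3. An example.

Let $c(\mu)=\mu^2$. Then $a^*=\tfrac12(\sqrt5-1)(\sqrt5-2)^{1/2}\approx0.300$. At a = 1/4, the roots are $\mu_F\approx0.68$ and $\mu_S\approx0.30$. In any equilibrium of a large system, about 37% of the servers are busy and work at a rate near 0.68. When a queue forms, their rate falls to about 0.25. The mean wait of a delayed customer tends to about 0.95. Had the servers kept the rate 0.68, it would be about 2.3/N.

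## 4. Staffing servers who see the load.

We use the cost $c_SN+\bar w\lambda\overline W$ of [3, 9], where $c_S,\bar w>0$ and $\overline W$ is the stationary mean wait. Let $C^\lambda$ be its infimum over all N and all equilibria under Random routing.

**Theorem 4.** *As λ → ∞, $C^\lambda/\lambda\to c_S/a^*$. There is a staffing rule $N^\lambda=\lambda/a^*+o(\lambda)$ under which equilibria exist for all large λ and, uniformly over them, the delay probability vanishes and the cost is $c_S\lambda/a^*+o(\lambda)$.*

Since A(μ) < μ, staffing exceeds the offered load by order λ. The quality-driven regime found in [9] therefore persists when servers see the load, provided routing is Random.

## 5. Routing to servers who see the load.

### 5.1. Failure of policy-space collapse.

Under SISF, a server who finishes a job is first in line for the next one. If her colleagues are slow, her rest lasts a time of order 1/λ, and so she is slow too.

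**Theorem 5.** *Under SISF, there is no equilibrium if $\lambda/N\ge2\varphi(2/\lambda)$. In particular, if N = O(λ), there is none for all large λ. For $c(\mu)=\mu^2$, there is none when $N\le\lambda^2/2$.*

### 5.2. A bound for all idle-time-order-based policies.

**Theorem 6.** *Under any anonymous idle-time-order-based policy, every equilibrium satisfies*

$$\frac\lambda N\left(\frac\lambda N-a^*\right)\le\bar\mu^3c'(\bar\mu)\,P(X>N).$$

A vanishing delay probability thus requires $N\ge\lambda/a^*-o(\lambda)$ throughout this class. By Theorem 4, Random attains the bound.

## 6. Concluding remarks.

When servers see the load, the order of the staffing surplus found in [9] survives under Random routing. The slow operating point, the short waits of delayed customers, and the equivalence of routing policies do not.

Our servers care only about idleness and effort, and in the limit these motives produce only slowdown. The speedup often seen in practice [6, 13] suggests adding a concern for waiting customers. We have not treated the boundary case $a=a^*$, uniqueness for finite N, existence under LISF, or asymmetric and non-Markov equilibria.

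---

# Technical Appendix

The letter K denotes constants that do not depend on N and may change from line to line.

## PROOFS FROM SECTION 3

### Proof of Lemma 1.

Working at rate 0 costs at most 1 per unit time, so g ≤ 1.

Now let the tagged server use $u\in(0,\bar\mu]$ in the state (n, busy) only. Excursions above max(n, N) are unchanged, so the new chain is positive recurrent. Let π′ be its stationary law and g′ her new cost. Censor those excursions and integrate the Poisson equation for h over the remaining finite set of states. This gives

$$g'-g=\pi'(n,\text{busy})\,\bigl[c(u)-c(\mu_n)-(u-\mu_n)z_n\bigr].$$

Hence $\mu_n$ maximizes $uz_n-c(u)$. Since $\mu_n>0$, we have $z_n>0$. ∎

### Proof of Theorem 1.

For n > N, the Poisson equation is

$$g=1+c(\mu_n)-N\mu_nz_n+\lambda z_{n+1}.\tag{A.1}$$

By Lemma 1, $z_{n+1}=\Psi(z_n)$, where $\lambda\Psi(z)=H(z)+(N-1)z\varphi(z)+g-1$. The map Ψ is strictly increasing on $[0,\infty)$, so $(z_n)_{n>N}$ is monotone.

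If $z_n\to\infty$, then $\mu_n=\bar\mu$ for large n. But $z_n$ is the expected centered cost of a passage from n to n − 1, which then equals the constant $(1+c(\bar\mu)-g)/(N\bar\mu-\lambda)$. So $z_n$ converges to a fixed point $z_\infty$ of Ψ.

Stability requires $N\varphi(z_\infty)\ge\lambda$ and $N\bar\mu>\lambda$. The one-sided derivatives of λΨ at $z_\infty$ are $N\varphi(z_\infty)+(N-1)z_\infty\varphi'(z_\infty\pm)$. They exceed λ, whether or not $\varphi(z_\infty)=\bar\mu$. The fixed point is therefore repelling, and $z_n=z_\infty$ for large n. Since Ψ is injective, this holds for all n > N.

Stability now gives $N\mu_\infty>\lambda$. The rest of (1) follows from (A.1) and $z_\infty\ge c'(\mu_\infty)$. A delayed customer waits for a geometric number of completions, with ratio $\lambda/(N\mu_\infty)$, each occurring at rate $N\mu_\infty$. This gives the exponential law. ∎

### Proof of Lemma 2.

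If $z\ge z^\circ$, then R > 0. At the other points of the curve s = 1, put μ = a/x, so that $z=c'(\mu)$. Then

$$\mu(1-x)R=\Phi(\mu):=\mu^2c'(\mu)-(\mu-a)(1+c(\mu))=(1+c(\mu))(a-A(\mu)).$$

We have $\Phi''=(3\mu+a)c''+\mu^2c'''>0$, and Φ > 0 outside $(a,\mu^\circ)$. So Φ has no root if $a>a^*$ and two simple roots if $a<a^*$. This locates the rest points and proves (b).

At a rest point, the Jacobian of (3) has trace $a/(1-x)>0$ and determinant

$$x\varphi'R_x-\mu R_z=x\varphi'\,\frac{d}{dx}R\bigl(x,c'(a/x)\bigr).$$

The determinant is negative at $x_F$ and positive at $x_S$, which proves (a).

Let −ν be the negative eigenvalue at the saddle. Its eigenvector has slope $-R_x/(R_z+\nu)<0$. Near the saddle, the left branch of the stable manifold therefore has s < 1 and R < 0, and the right branch has s > 1 and R > 0. We trace both branches backward in time, using the fact that $\dot R=R_x\dot x$ wherever R = 0.

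The left branch cannot reach R = 0 while s < 1. By (b), it cannot reach s = 1 while R ≤ 0. So R < 0 and $z<z^\circ$ along it. There is no other rest point for it to approach, so it extends to x = 0 as a decreasing graph.

The right branch keeps R > 0 while s > 1, and is a decreasing graph there. On it $z\ge c'(a)$, so

$$\frac{dz}{dx}\le-\frac1{\mu^\circ}\left(\frac{ac'(a)}{1-x}-1\right).$$

This bound is not integrable at 1. Hence the graph meets s = 1 at some $x_C<1$. There R ≥ 0, so $x_C\ge x_S$ by (b). ∎

### Preliminaries for Theorems 2 and 3: the equations for finite N.

Under Random routing, rank is irrelevant. Write $B_n=h(n,\text{busy})$ for 1 ≤ n ≤ N and $D_n=h(n,\text{idle})$ for 0 ≤ n < N, and set $D_N=B_N$. Define

$$z_n=B_n-D_{n-1},\quad w_n=B_n-B_{n-1},\quad v_n=D_n-D_{n-1},\quad \Delta_n=B_n-D_n,\quad k_n=N-n+1,$$

with $z_{N+1}=w_{N+1}=z_\infty$. Thus $w_n$ and $v_n$ are the values of a colleague's completion to a busy and to an idle server. The equilibrium equations are

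$$g=1-H(z_n)-(n-1)\mu_nw_n+\lambda w_{n+1},\qquad 1\le n\le N,\tag{B}$$

$$g+\beta\mathbf 1\{n=0\}=-n\mu_nv_n+\lambda v_{n+1}+\lambda\Delta_{n+1}/k_{n+1},\qquad 0\le n<N,\tag{D}$$

$$g=1-H(z_\infty)-\bigl((N-1)\mu_\infty-\lambda\bigr)z_\infty,\qquad \mu_\infty=\varphi(z_\infty)>\lambda/N,\tag{Q}$$

with β = 0. Undefined symbols occur only with coefficient zero.

A *relaxed equilibrium* is a solution of (B), (D) and (Q) with $\mu_n=\varphi(z_n)>0$, 0 ≤ g ≤ 1 and β ≥ 0. The variable β is a bonus paid while the system is empty, and it is needed only to prove existence. By Lemma 1 and Theorem 1, every equilibrium is a relaxed equilibrium with β = 0.

**Lemma A.1.** *In a relaxed equilibrium, $\Delta_n\ge1/(N\bar\mu+\lambda)$ for 1 ≤ n < N. Moreover, $0\le v_n\le z_n$, $0\le w_n\le z_n$, and $v_N=z_N\ge z_\infty$.*

*Proof.* For 1 ≤ n < N, subtracting (D) from (B) gives

$$(n\mu_n+\lambda)\Delta_n=1+c(\mu_n)+(n-1)\mu_n\Delta_{n-1}+\lambda(1-1/k_{n+1})\Delta_{n+1}.$$

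At an index that minimizes $\Delta_n$ over this range, the equation forces $\Delta_n>0$. The same equation then gives the lower bound.

Next we show that B and D are nondecreasing. Let M be the largest of all the differences $B_i-B_j$ and $D_i-D_j$ with i < j ≤ N, and suppose that M > 0.

If $B_i-B_j=M$, then $(i-1)w_i\ge0\ge w_{i+1}$ and $w_j\le0\le w_{j+1}$. By (B), $H(z_i)\le1-g\le H(z_j)$. So $z_i\le z_j$, and $D_{i-1}-D_{j-1}=M+z_j-z_i\ge M$. Hence D attains M in any case. Choose $D_i-D_j=M$ with j as large as possible.

Suppose that j = N. If i ≥ 1, then $B_i-B_N>M$. If i = 0, then (D) at 0 gives $B_1>D_0$, so $B_1-B_N>M$. Both are impossible.

So j < N, $iv_i\ge0$ and $v_j\le0$. Put $p=1/(N-i)<1/(N-j)$. By (D) and $\Delta_{j+1}\ge0$,

$$pB_{i+1}+(1-p)D_{i+1}-D_i\ \ge\ g/\lambda\ \ge\ pB_{j+1}+(1-p)D_{j+1}-D_j.$$

Therefore $p(B_{i+1}-B_{j+1})+(1-p)(D_{i+1}-D_{j+1})\ge M$. This forces $D_{i+1}-D_{j+1}=M$, contrary to the choice of j.

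Thus $v_n,w_n\ge0$. The upper bounds follow from $z_n=v_n+\Delta_n=w_n+\Delta_{n-1}$. Finally, (B) at N and (Q) give

$$H(z_N)+(N-1)\mu_Nw_N=H(z_\infty)+(N-1)\mu_\infty z_\infty.$$

Since $w_N\le z_N$, we get $z_N\ge z_\infty$. ∎

Put

$$s_n=\frac{n\mu_n}{\lambda},\qquad e_n=z_{n+1}-z_n=w_{n+1}-v_n,\qquad y_n=\max(v_n,w_n),$$

$$R_n=H(z_n)-1+\frac{\lambda z_n}{k_n},\qquad S_n=R_n-\frac{\lambda v_n}{k_n}.$$

Lemma A.1 gives $e_N\le0$, $s_N>1$ and $-1\le S_n\le R_n$. Subtracting (D) at n − 1 from (B) at n gives

$$\lambda e_n=(n-1)\bigl[\mu_ne_{n-1}+v_{n-1}(\mu_n-\mu_{n-1})\bigr]+S_n-\beta\mathbf 1\{n=1\}.$$

By concavity, the slope of φ between $z_{n-1}$ and $z_n$ lies in $[0,\mu_{n-1}/z_{n-1}]$. So $\lambda e_1=S_1-\beta$, and for 2 ≤ n ≤ N,

$$e_n=\sigma_ne_{n-1}+\frac{S_n}{\lambda},\qquad \Bigl(1-\frac1n\Bigr)s_n\le\sigma_n\le s_n+\frac N\lambda\,\frac{\mu_{n-1}v_{n-1}}{z_{n-1}}.\tag{A.2}$$

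In particular, $\sigma_n\le2\bar\mu N/\lambda$. For 0 ≤ v ≤ z we have $\varphi(z)v/z\le\max\{\bar\mu\sqrt v,\varphi(\sqrt v)\}$. So when N/λ is bounded, $\sigma_n-s_n\to0$ as n → ∞ and $v_{n-1}\to0$.

For 2 ≤ n < N, equations (D) and (B) also give

$$v_{n+1}\le s_nv_n+\frac1\lambda,\qquad y_{n+1}\le s_ny_n+\frac1\lambda\ \ \text{if }z_n\le z^\circ,\qquad |e_n|\le\max(y_n,y_{n+1}).\tag{A.3}$$

**Lemma A.2.** *In a relaxed equilibrium, the following hold for n ≤ N.*

*(a) If β = 0, or if n ≥ 2 and $e_{n-1}\ge0$, then $z_n\le z^\circ$.*

*(b) If $R_n<0$, then $e_n<0$.*

*(c) If $(n-1)\mu_n\ge(1+\eta)\lambda$ with η > 0, then $e_{n-1}<1/(\eta\lambda)$.*

*Proof.* (a) Suppose that $z_n>z^\circ$, so that $S_n>0$. If $e_{n-1}\ge0$, or if n = 1 and β = 0, then $e_n>0$. Induction gives $e_N>0$, a contradiction. When β = 0, apply this to the first n with $z_n>z^\circ$.

(b) At the first counterexample n, we must have n ≥ 2 and $e_{n-1}>0$. Then $R_{n-1}<R_n<0$, so n − 1 is also a counterexample.

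(c) Otherwise $e_n\ge(1+\eta)e_{n-1}-1/\lambda\ge e_{n-1}$, and so $\mu_{n+1}\ge\mu_n$. Induction again gives $e_N>0$. ∎

### Preliminaries for Theorems 2 and 3: limit points.

Fix a sequence of relaxed equilibria with N → ∞ and $\lambda/N\to a\ne a^*$, in one of two settings.

- In the first, β = 0 throughout, and we put $x_0=0$.
- In the second, $a<a^*$, and we put $x_0=a/\mu^\circ<x_F$.

In both settings, $s_n\le1$ implies $z_n\le z^\circ$ for large N when $\liminf n/N>x_0$. So all of (A.3) applies at such indices.

Call (x, z) a *limit point* if $x_0<x<1$, z < ∞, and $(n/N,z_n)\to(x,z)$ for some indices n = n(N) along a subsequence. We pass to subsequences freely.

**Lemma A.3.** *No sequence of indices has $y_n=O(1/N)$ and $(n/N,z_n)\to(x,z)$ with $x_0<x\le1$, s(x, z) < 1 and R(x, z) > 0. Here R(1, z) = +∞ for z > 0, and (1, 0) is excluded.*

*Proof.* Suppose that such indices exist. Choose r > 0 and $0<\varepsilon<c'(a)/2$ such that, for large N,

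$$S_j\ge r\quad\text{whenever } j\ge n,\ z_j\ge z-\varepsilon\text{ and }v_j\le\varepsilon.$$

This is possible because $k_j\le k_n$. Note that $v_N\ge z_\infty>\varepsilon$.

Fix $s'\in(s(x,z),1)$. By (A.3), over any fixed number of steps after n we have $y_j\le K/N$, $z_j\to z$ and $\sigma_j\le s'$, with K independent of the number of steps. In particular, these indices are below N. By (A.2), $e_{n+L}\ge r/\lambda-K(s')^L/N$. Fix L such that i = n + L has $e_i\ge r/(2\lambda)$. Then choose a constant $\kappa\in(0,xr/2)$ so small that

$$\theta_j:=je_j-\kappa Nv_{j+1}$$

is nonnegative at j = i.

Let ℓ ≤ N be the first index after i with $v_\ell>\varepsilon$. We claim that $\theta_j\ge0$ for i ≤ j < ℓ. If this holds before j, then $z_j\ge z_i$, so $S_j\ge r$. By (A.2) and (A.3),

$$\theta_j\ge s_j\theta_{j-1}+(jr-\kappa N)/\lambda\ge0.$$

This proves the claim, and hence $e_{\ell-1}\ge\kappa\varepsilon$.

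From $\varepsilon<v_\ell\le s_{\ell-1}\varepsilon+1/\lambda$ we get $s_{\ell-1}\ge1-o(1)$. Lemma A.2(a) gives $z_\ell\le z^\circ$. Since φ is strictly increasing on $[0,z^\circ]$, the difference $\mu_\ell-\mu_{\ell-1}$ is bounded away from zero. So $(\ell-1)\mu_\ell\ge(1+\eta)\lambda$ for a fixed η > 0. This contradicts Lemma A.2(c). ∎

**Lemma A.4.** *If (x, z) is a limit point with s(x, z) < 1, then $a<a^*$ and $x<x_F$. Along a further subsequence, $z_{\lceil tN\rceil}\to\zeta(t)$ locally uniformly on $(x,x_F)$.*

*Proof.* Let n be the indices of the limit point, and choose η > 0 with s(x, z) < 1 − 2η.

*Step 1: $s_j\le1-\eta$ on [n, n + δN] for some δ > 0.* Let i be the smallest index with $s_j\le1-\eta$ on [i, n]. If n − i → ∞, then (A.3), applied to the last $\min(n-i,\sqrt N)$ indices, gives $y_n\to0$. Otherwise we may take n − i bounded. Then $s_{i-1}>s_i$ forces $e_{i-1}<0$, and (A.2) gives $e_j^+=O(1/N)$ for any fixed number of steps after i.

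In both cases, for each fixed L and large N, we have $s_j\le1-2\eta$ on [n, n + L] and $y_{n+L}\le(1-\eta)^Lz^\circ+o(1)$. While $s_j\le1-\eta$, (A.3) bounds the variation of $z_j$ over the next δN steps by $K(y_{n+L}+\delta)$. Taking L large and δ small proves the claim.

*Step 2: the differential equation.* Consider any run of indices after n with $s_j$ and j/N bounded away from 1 from below. After its first O(log N) indices, (A.3) gives $y_j=O(1/N)$ and $e_j=O(1/N)$. Hence $\sigma_j-s_j\to0$ and $S_j-R(j/N,z_j)\to0$. These coefficients are asymptotically constant over any fixed number of steps. Iterating the contraction (A.2) gives, uniformly,

$$Ne_j=\frac{R(j/N,z_j)}{a\,\bigl(1-s(j/N,z_j)\bigr)}+o(1).\tag{A.4}$$

This is an Euler scheme for the orbits of (3). By the Arzelà–Ascoli theorem, a subsequence of $z_{\lceil tN\rceil}$ converges locally uniformly on (x, x + δ) to an orbit Z(t). The same estimates continue the convergence to a maximal interval (x, x′), x′ ≤ 1, on which s(t, Z(t)) < 1. By Lemma A.3, R ≤ 0 along Z, so Z is nonincreasing.

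*Step 3: x′ < 1.* Otherwise, R ≤ 0 gives Z(t) → 0 as t → 1. Fix t close to 1, and let j be the first index after tN with $s_j>1/2$. It exists because $s_N>1$. By (A.3), $y_j=O(1/N)$ and $s_j\to1/2$. Any limit of $(j/N,z_j)$ has second coordinate at least $c'(a/2)$, and therefore

$$R\ge\frac{ac'(a/2)}{1-t}-1>0$$

there. This contradicts Lemma A.3.

*Step 4: the endpoint.* By maximality, s = 1 at (x′, Z(x′−)), and R ≤ 0 there. If R < 0, the orbit reaches this point in finite time with $\dot s=x'\varphi'R/a<0$. That is impossible for an orbit arriving from s < 1. So the orbit converges to a rest point, which cannot be a source. By Lemma 2, $a<a^*$, $x'=x_F$ and Z = ζ. ∎

**Lemma A.5.** *Let $a<a^*$. For each compact $J\subset(x_F,x_S)$ there is η > 0 such that $s_n\ge1+\eta$ whenever n/N ∈ J and N is large. Moreover, $\limsup g\le g_F<1$.*

*Proof.* Suppose that (x, z) is a limit point with $x\in(x_F,x_S)$ and s ≤ 1. Then s = 1 by Lemma A.4, and R(x, z) = −2r < 0 by Lemma 2. For small δ, Lemma A.2(b) and induction give $e_j<0$ and $R_j\le-r$ on [n, n + δN].

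Suppose that $s_j\ge1-\delta$ on this whole range. Then (A.2) gives

$$-e_j\ge(1-2\delta)(-e_{j-1})+r/\lambda.$$

So $-e_j\ge r/(3\delta\lambda)$ after a bounded number of steps, and $z_j$ falls by at least r/(4a) over the range. For small δ, this is incompatible with $s_j\ge1-\delta$. Hence there is a limit point to the right of $x_F$ with s < 1, contrary to Lemma A.4. This proves the first assertion.

Now fix $x_F<x'<x<x_S$, and suppose that $g\ge1-H(c'(a/x))+\delta$ along a subsequence, with δ > 0. For n/N ∈ [x′, x] we have $z_n\ge c'(a/x)-o(1)$. So (B) gives, for some η > 0,

$$w_{n+1}\ge(1+\eta)w_n+\frac{\delta}{2\lambda}.$$

This inequality persists beyond xN for as long as $z_n>z^\circ$, because $x\mu^\circ>a$. Since $z_{N+1}\to c'(a)<z^\circ$ by (Q), we reach an index at which $z_n\le z^\circ$ and $w_n$ is exponentially large. This contradicts $w_n\le z_n$. Letting δ ↓ 0 and $x\downarrow x_F$ completes the proof. ∎

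### Proof of Theorem 2.

**(i)** Suppose that equilibria exist along a subsequence. They have β = 0, so $z_n\le z^\circ$. Each $x<\min(1,a/\mu^\circ)$ then gives a limit point with s < 1. By Lemma A.4, $a<a^*$, a contradiction.

**(ii)** We first construct a relaxed equilibrium with β = 0 or g = 1.

Take N large enough that $\lambda/N<\mu^\circ$. Equation (Q) says that $(N\varphi(z)-\lambda)z-c(\varphi(z))=1-g$ at $z=z_\infty$. The left side is negative at $z=c'(\lambda/N)$ and increases strictly to infinity after that. So (Q) defines a continuous function $z_\infty(g)$ on [0, 1].

Let $\delta=\min\{\lambda/N,\ \varphi(1/(N\bar\mu+\lambda))\}$, and take $(\mu_1,\dots,\mu_N,g)\in[\delta,\bar\mu]^N\times[0,1]$. Set $D_0=0$ and $w_{N+1}=z_\infty(g)$. Solve (D) for n ≥ 1 together with (B), with $H(z_n)$ replaced by $\mu_nz_n-c(\mu_n)$. These are the linear first-passage equations of a finite chain that reaches the empty state. Their solution is therefore unique and depends continuously on (μ, g). Define β by (D) at n = 0.

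By Brouwer's theorem, the map

$$\mu_n\mapsto\max\{\delta,\varphi(z_n)\},\qquad g\mapsto\min\{1,(g+\beta)^+\}$$

has a fixed point. If g = 0, all running costs in the first-passage problem are nonnegative and $B_1>0$, so β > 0. Hence the fixed point has g > 0. It follows that β ≥ 0, and that β = 0 unless g = 1.

At the fixed point, (B) and (Q) hold with H and φ replaced by their analogues for the action set $[\delta,\bar\mu]$. The new H is strictly increasing on the whole real line, so the proof of Lemma A.1 applies unchanged. It gives $z_n\ge1/(N\bar\mu+\lambda)$ for n < N, and $z_N\ge z_\infty$. Thus $\varphi(z_n)\ge\delta$ for all n, and we have a relaxed equilibrium.

By Lemma A.5 in the second setting, $\limsup g\le g_F<1$. So β = 0 for large N.

It remains to rule out deviations. By (Q), $z_\infty\to c'(a)<z_F$, and

$$\bigl((N-1)\mu_\infty-\lambda\bigr)z_\infty=1-g-H(z_\infty)\ge H(z_F)-H(c'(a))-o(1)>0.$$

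The other servers therefore keep E X(t) bounded in t, whatever the tagged server does. Extend h by $B_n=B_N+(n-N)z_\infty$ for n > N. Equations (B), (D) and (Q) say that her cost rate plus the drift of h is at least g for every choice of rate, with equality under the profile. By Dynkin's formula, her expected cost on [0, t] is at least gt − O(1) under any strategy, and is gt + O(1) under the profile. The profile is stable, so it is an equilibrium. ∎

### Proof of Theorem 3.

Here β = 0, so $z_n\le z^\circ$ for n ≤ N.

**(i)** Theorem 1 covers x > 1. For x < 1, it suffices to show that every limit point has φ(z) = m(x). Every limit point with $x<a/\mu^\circ$ has s < 1. Applying Lemma A.4 to arbitrarily small x therefore settles $(0,x_F)$. The same lemma shows that s ≥ 1 at limit points with $x\ge x_F$. It remains to study limit points with s > 1.

*Step 1: $e_n=O(1/N)$ uniformly over indices with $s_n\ge1+\eta$ and $n\le(1-\eta)N$.* Such indices have $\liminf n/N\ge x_F$. If $e_n>0$, the bound follows from Lemma A.2(c) at n + 1.

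Suppose instead that $Ne_n\to-\infty$. Since $S_j\le K$ for $j\le(1-\eta/2)N$, (A.2) shows that $-e_j$ grows by a factor of at least 1 + η/4 per step while $s_j\ge1+\eta/2$. Within O(log N) steps we reach a first index ℓ with $s_\ell<1+\eta/2$. By then $z_j$ has fallen by an amount bounded away from zero. Because the decrements grow geometrically, $-e_{\ell-1}\ge\delta_1$ for a constant $\delta_1>0$.

If $s_j\ge1-\delta_2$ held for the next L steps, $z_j$ would fall by a further $\delta_1\sum_{k=1}^L(1-2\delta_2)^k-o(1)$. This exceeds $z^\circ$ when $\delta_2$ is small and L is large. So there is a limit point with s < 1 and $x\ge x_F$, contrary to Lemma A.4.

*Step 2: the differential equation.* By Step 1, $z_j$ moves in increments of O(1/N) after an index at which s is bounded away from 1 from above. The same holds before it, because Lemma A.2(c) gives $z_{j-1}\ge z_j-K/N$, so that Step 1 applies at j − 1. Thus $z_{\lceil tN\rceil}$ is asymptotically Lipschitz on both sides of any limit point with s > 1.

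Near such a point, (D) gives $v_{j+1}\ge s_jv_j-K/N$. Iterating backward over δN steps and using $v_j\le z^\circ$ yields $v_j=O(1/N)$. Hence $\sigma_j-s_j\to0$ and $S_j-R(j/N,z_j)\to0$. Now (A.2) is a contraction when solved backward, and it again gives (A.4).

Consequently, along the same subsequence, $z_{\lceil tN\rceil}$ converges to the orbit of (3) through the limit point. The convergence is locally uniform, and holds in both directions for as long as the orbit stays in {s > 1, x < 1}.

*Step 3: identifying the orbit.* Follow the orbit forward in time, so that x decreases. It cannot enter $x<x_F$, where all limit points have s < 1. It therefore approaches a point of the curve s = 1, which is itself a limit point. If that point were not a rest point, arrival from s > 1 would require R < 0 there. Lemmas 2(b) and A.5 exclude this. So the orbit converges to the saddle, and every limit point with s > 1 lies on the graph of ζ over $(x_F,x_C)$.

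By Lemma A.5, every subsequence has such a limit point. Step 2 then gives convergence to ζ on all of $(x_F,x_C)$. At $x_F$ and on $[x_C,1)$, the only remaining possibility is s = 1. This proves (i).

**(ii)** For n ≤ N we have $\pi_n/\pi_{n-1}=1/s_n$ and $s_n\le n\mu^\circ/\lambda$. By (i), the mass below $(x_F-\varepsilon)N$ is exponentially small. So is $\pi_{n-1}$ at $n=\lceil xN\rceil$, for each $x\in(x_F,x_C)$.

To bound the upper tail, let $f_j=b_j(1+c(\mu_j))$, with $f_0=0$. The average of the N servers' relative values is $\bar h_n=(nB_n+(N-n)D_n)/N$. It solves the Poisson equation of X for the cost f. By Lemma A.1, for n ≤ N,

$$\sum_{j\ge n}\pi_j(f_j-g)=\lambda\pi_{n-1}(\bar h_n-\bar h_{n-1})=\lambda\pi_{n-1}\,\frac{z_n+(n-1)w_n+(N-n)v_n}{N}\le\lambda z^\circ\pi_{n-1}.$$

The definition of H gives $f_j\ge b_jg_F+z_Fb_j\mu_j$. The balance equations give $\sum_{j\ge n}\pi_jb_j\mu_j\ge(\lambda/N)P(X\ge n)$. The equation $R(x_F,z_F)=0$ says that $g_F=x_Fg_F+az_F$.

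Take $n=\lceil xN\rceil$ with $x\in(x_F,1)$. By these three facts and Lemma A.5, the left side of the display is at least $\bigl((x-x_F)g_F-o(1)\bigr)P(X\ge n)$. Since $g_F>0$,

$$P(X\ge n)\le KN\pi_{n-1}.\tag{A.5}$$

This proves the concentration. Summing the lower bound on $f_j$ over all j now gives $\liminf g\ge x_Fg_F+az_F=g_F$.

**(iii)** By (i) and (ii), for $x\in(x_C,1)$,

$$\frac1N\log\pi_{\lceil xN\rceil}\to-\int_{x_F}^{x_C}\log\frac{t\,m(t)}a\,dt.$$

The upper bound on P(X ≥ N) follows from (A.5). For the lower bound, use $\pi_N\ge\pi_{\lceil xN\rceil}\,(\lambda/(N\mu^\circ))^{(1-x)N}$ and let x ↑ 1. The limit of $N\mu_\infty-\lambda$ follows from (1) and (ii). ∎

## PROOFS FROM SECTION 4

### Proof of Theorem 4.

Stability forces $N>\lambda/\bar\mu$. By Theorem 2(i), any staffing levels that admit equilibria have $\limsup\lambda/N\le a^*$. Hence $\liminf C^\lambda/\lambda\ge c_S/a^*$.

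Fix $a<a^*$ and let $N=\lceil\lambda/a\rceil$. Equilibria exist for large λ by Theorem 2(ii). Theorem 3(iii) applies to every sequence of them. So P(X ≥ N) and $\overline W=P(X\ge N)/(N\mu_\infty-\lambda)$ vanish uniformly over equilibria. Letting a increase to $a^*$ slowly enough with λ gives the required rule and the matching upper bound. ∎

## PROOFS FROM SECTION 5

### Proof of Theorem 5.

Suppose that an equilibrium exists. Let $T_n$ be the mean passage time of X from n to n + 1. Then $T_0=1/\lambda$, and $T_n=(1+n\mu_nT_{n-1})/\lambda$ for 1 ≤ n ≤ N.

Under SISF, a server who completes a job at X = n ≤ N stays idle exactly until X next returns to n. She is then back in the state (n, busy). Hence $z_n=gT_{n-1}\le T_{n-1}$. Costs are nonnegative, so the passage from N to N + 1 similarly gives $z_\infty\le gT_N\le T_N$.

Assume that $\varphi(2/\lambda)\le\lambda/(2N)$. If $T_{n-1}\le2/\lambda$, then $\mu_n\le\lambda/(2N)$, and so $T_n\le2/\lambda$. By induction, $T_N\le2/\lambda$. Then $\mu_\infty\le\lambda/(2N)$, which contradicts stability.

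The last two assertions follow from φ(0+) = 0 and, for $c(\mu)=\mu^2$, from φ(z) ≤ z/2. ∎

### Proof of Theorem 6.

Let the tagged server use the rate $t\mu_n$ for n ≤ N, where 0 < t ≤ 1, and keep her rate for n > N. The product form of [9] extends to this deviation, as follows.

Give the state n ≥ N the weight $\pi_n$. Give an ordered list of N − n idle servers the weight $\pi_N\prod_{j=n+1}^N(\mu_j/\lambda)$, multiplied by t if the list contains the tagged server. For a nonempty list, the flow in by a completion equals the flow out by an arrival. For any list, the flow in by arrivals equals the flow out by completions, because weights do not depend on order and the routing probabilities sum to one. The edges above N remain in detailed balance. So the weights are stationary.

Put $\rho=\sum_n\pi_nb_n$. The tagged server's cost is therefore

$$G(t)=\frac{\sum_{1\le n\le N}\pi_nb_n\bigl(1+c(t\mu_n)\bigr)+\sum_{n>N}\pi_n\bigl(1+c(\mu_n)\bigr)}{\rho+t(1-\rho)}.$$

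Equilibrium requires G′(1) ≤ 0, which is the inequality

$$\sum_{1\le n\le N}\pi_nb_n\mu_nc'(\mu_n)\le(1-\rho)g.$$

Let $F(u)=uc'(u)-(1-\rho)(1+c(u))$. Adding the terms with n > N gives

$$\sum_{n\ge1}\pi_nb_nF(\mu_n)\le\bar\mu c'(\bar\mu)P(X>N).$$

The function F is convex, since $F''=(1+\rho)c''+uc'''\ge0$. Put a = λ/N. The mean of $\mu_n$ under the weights $\pi_nb_n/\rho$ is $u=a/\rho\le\bar\mu$. By Jensen's inequality,

$$\bar\mu c'(\bar\mu)P(X>N)\ge\rho F(u)=\frac{a}{u^2}\bigl(1+c(u)\bigr)\bigl(a-A(u)\bigr).$$

If $a>a^*$, the right side is at least $a(a-a^*)/\bar\mu^2$. If $a\le a^*$, there is nothing to prove. ∎
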